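# FREQUENCY LEAKAGE AND THE EFFICIENCY OF ROBUST WAVELET VARIANCE ESTIMATORS

Claude

*Autonomous unpublished manuscript*

*Abstract:* The median-type estimator of the wavelet variance resists contamination, but in simulations with Gaussian time series it is only about half as efficient as the conventional estimator. This paper asks what becomes of that loss when wavelets are replaced by maximal overlap wavelet packets. We consider Daubechies filters, bounded monotone score functions and a class of Gaussian processes that includes invertible ARMA processes and fractionally differenced processes with nonnegative memory. We show that the loss in a frequency band lies between two powers of the fraction of the filter's energy that falls inside the band, uniformly in the level $j$ and the filter width $L$. Leakage thus makes the median efficient, and the asymptotic efficiency tends to one in most bands if and only if $j/\sqrt L\to\infty$. We also estimate the ordinary wavelet variance by adding robust estimates over $k$ further levels of packets. The asymptotic efficiency of this sum tends to one as $k\to\infty$ for every Gaussian process whose wavelet coefficients have a square integrable spectral density. The price is a longer filter.

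*Key words and phrases:* Additive energy, Asymptotic relative efficiency, Daubechies wavelet filter, Hermite expansion, M-estimation, Wavelet packets.

## 1. Introduction

The wavelet variance divides the variance of a time series among octave bands. Wavelet packets refine these into narrow bands of equal width, and their variances give an estimator of the spectral density function (SDF); see Percival and Walden (2000) and Tsakiroglou and Walden (2002). Both kinds of variance are usually estimated by a mean of squared coefficients, which a few aberrant values can ruin.

Mondal and Percival (2007) replace the mean by an M-estimator. For the median they find by simulation an asymptotic relative efficiency (ARE) of about 50% for time series and 60–65% for random fields. Kouamo et al. (2013) show, for decimated coefficients, that the ARE is at least its value for independent data, about 37%. Guerrier et al. (2022) regain efficiency by raising a tuning constant, which weakens the protection against outliers. Robust estimators are known to be fully efficient under sufficiently strong long memory (Beran, 1991; Lévy-Leduc et al., 2011), but wavelet filters are chosen to remove such memory.

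Mondal and Percival close by proposing that their method be extended to wavelet packets. How much efficiency does it then lose? Narrowing the band lengthens the correlations of the coefficients, and one might expect this merely to rescale time and leave a fixed loss. We show that, for a fixed Daubechies filter and a broad class of Gaussian processes, the loss instead vanishes in most bands as the level grows. This happens even for white noise.

The cause is a familiar defect of wavelet packets. Coifman et al. (1992) showed that many packets are poorly localized in frequency, and Séré (1995) related this to the binary digits of the packet index. Nielsen (2002, 2026) studied the related growth of $L^p$ norms. These works concern the size of a packet or its Fourier transform for a fixed filter. Efficiency depends on a different quantity, the ratio of the sums of fourth and second powers of the autocorrelations, which is a normalized additive energy of the SDF.

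Power savings in additive energy are known for Ahlfors–David regular measures (Dyatlov and Zahl, 2016; Cladek and Tao, 2021). Packet spectra have full support and very uneven mass, so we prove a weighted inequality that needs no such regularity and is uniform in the filter width. Its proof iterates an inequality on a small group, an idea found in Christ (1985) and Kane and Tao (2017). It also uses the splitting of the Gowers norm over cosets, as in Cladek and Tao (2021).

Section 3 gives two-sided bounds for the loss in each band. Section 4 uses leakage to build, from medians alone, an estimator of the ordinary wavelet variance whose ARE for Gaussian data is arbitrarily close to one. Section 5 works out an example, and the proofs are in the Appendix.

## 2.1. Daubechies Wavelet Packet Filters

Let $\mathcal U_0$ and $\mathcal U_1$ be the squared gain functions of the Daubechies scaling and wavelet filters of even width $L$. They are even, have period one, and satisfy $\mathcal U_0+\mathcal U_1=1$ and $\mathcal U_1(f)=\mathcal U_0(f+\frac12)$. Differentiating the usual formula (Daubechies, 1992, Chapter 6) shows that $\mathcal U_1(x/4)=\eta(x)$ for $0\le x\le1$, where

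$$\eta(x)=\frac1{2c_L}\int_0^x\sin^{L-1}(\pi t/2)\,dt,\qquad c_L=\int_0^1\sin^{L-1}(\pi t/2)\,dt. \tag{2.1}$$

A level $j$ packet filter is indexed by a binary word $\omega=\omega_0\cdots\omega_{j-1}$. Its width is $L_j=(2^j-1)(L-1)+1$, and its squared gain is

$$\mathcal U_\omega(f)=\prod_{l=0}^{j-1}\mathcal U_{\omega_l}(2^lf).$$

The word $\alpha_i=0^{i-1}1$ gives the level $i$ wavelet filter.

The nominal passband $I_\omega\subset[0,\frac12]$ is the interval of length $2^{-j-1}$ on which every factor is at least $\frac12$. When the bands are ordered by frequency, $\omega$ is the Gray code of the band number. Integrals without limits are over one period. Since $\int\mathcal U_\omega=2^{-j}$, the fraction of the filter's energy that lies in $\pm I_\omega$ is

$$m_\omega=2^{j+1}\int_{I_\omega}\mathcal U_\omega(f)\,df.$$

An ideal band-pass filter would have $m_\omega=1$.

## 2.2. Wavelet Packet Variance

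Let $\{X_t\}$ be a Gaussian process with SDF $S$ whose $d$th order increments are stationary with mean zero, and let $L\ge2d$. If $\omega$ contains a 1, filtering without decimation gives a zero-mean stationary process $\{W_{\omega,t}\}$ with SDF $P_\omega=\mathcal U_\omega S$ and variance $\nu_\omega^2=\int P_\omega$. In particular, $\nu^2_{\alpha_i}$ is the level $i$ wavelet variance.

We write $\rho_{\omega\omega'}(t)$ for the correlation between $W_{\omega,t}$ and $W_{\omega',0}$, and put $\rho_\omega=\rho_{\omega\omega}$. A series of length $N$ yields $B=N-L_j+1$ coefficients. The conventional estimator is $\hat\nu_\omega^2=B^{-1}\sum_tW_{\omega,t}^2$.

## 3. M-estimation of wavelet packet variance

**Assumption 1** *The score function $\varphi$ is bounded and nondecreasing, with $\varphi(-\infty)<0<\varphi(\infty)$.*

Let $Z$ be standard Gaussian with distribution function $\Phi$, and let $\lambda(x)=\mathrm E\,\varphi(\log Z^2-x)$. Differentiating the Gaussian density with respect to its scale shows that $\lambda$ is smooth, with

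$$\lambda'(x)=-\tfrac12\mathrm E\{\varphi(\log Z^2-x)(Z^2-1)\}<0. \tag{3.1}$$

Let $\mu$ be the root of $\lambda$, and let $T_\omega$ be a point at which $\sum_t\varphi(\log W_{\omega,t}^2-x)$ changes sign. The bias-corrected M-estimator is $\tilde\nu_\omega^2=\exp(T_\omega-\mu)$. For $\varphi=\mathrm{sign}$ it is the median of the $W_{\omega,t}^2$ divided by $\{\Phi^{-1}(\frac34)\}^2$.

Put $\chi(z)=\varphi(\log z^2-\mu)/|\lambda'(\mu)|$. This function is even and has mean zero. By (3.1), its Hermite expansion begins with $z^2-1$. Hence, if $Z$ and $Z'$ are jointly standard Gaussian with correlation $\rho$,

$$\mathrm{cov}\{\chi(Z),\chi(Z')\}=2\sum_{n\ge1}a_n\rho^{2n},\qquad a_1=1,\quad a_n\ge0,\quad A=\sum_{n\ge1}a_n<\infty.$$

Since $\chi$ is bounded, there is a least $p\ge2$ with $a_p>0$. For the median, $p=2$, $a_2\approx0.540$ and $A\approx2.721$.

The following is a multivariate form of Theorem 1 of Mondal and Percival (2007); see also Kouamo et al. (2013).

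**Proposition 1** *Under Assumption 1, consider finitely many words of the same length, each containing a 1, for which $P_\omega$ is square integrable and $\nu_\omega>0$. As $N\to\infty$, the variables $N^{1/2}(\tilde\nu_\omega^2-\nu_\omega^2)$ are jointly asymptotically normal with mean zero and covariances*

$$2\nu_\omega^2\nu_{\omega'}^2\sum_{n\ge1}a_n\sum_t\rho_{\omega\omega'}(t)^{2n}.$$

*For the conventional estimators, only the term $n=1$ is present.*

We measure the loss by the excess variance $\mathcal R=1/\mathrm{ARE}-1$. In band $\omega$ it satisfies

$$\mathcal R_\omega=\frac{\sum_{n\ge2}a_n\sum_t\rho_\omega(t)^{2n}}{\sum_t\rho_\omega(t)^2}\le(A-1)\kappa_\omega,\qquad\kappa_\omega=\frac{\sum_t\rho_\omega(t)^4}{\sum_t\rho_\omega(t)^2}. \tag{3.2}$$

**Assumption 2** *There is a constant $K$ such that $K^{-1}\le S(f)/S(f')\le K(f'/f)^{2d}$ whenever $0<f\le f'\le\frac12$.*

This holds with $d=0$ for stationary invertible ARMA processes. It also holds for fractionally differenced processes with memory parameter in $[0,d]$. Below, $c$ and $C$ denote positive constants that depend only on $\varphi$, $K$ and $d$ and may change from line to line.

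**Theorem 1** *Under Assumptions 1 and 2, for every width $L\ge2d$ and every word $\omega$ that contains a 1,*

$$c\,m_\omega^{2p}\le\mathcal R_\omega\le C\,m_\omega^{1/300}.$$

Thus the M-estimator becomes fully efficient exactly when the in-band fraction of the energy tends to zero. We can identify the bands in which this happens.

**Corollary 1** *Suppose Assumptions 1 and 2 hold.*

*(i) For fixed $L$, the ARE tends to one along a sequence of words containing a 1 if and only if the number of ones in the word tends to infinity.*

*(ii) For all $j$ and all $L\ge2d$, the average of $\mathcal R_\omega$ over the $2^j-1$ level $j$ words that contain a 1 lies between $c\exp(-Cj/\sqrt L)$ and $C\exp(-cj/\sqrt L)$. Hence the ARE tends to one in all but a vanishing fraction of the bands if and only if $j/\sqrt L\to\infty$.*

The ARE is defined by letting $N\to\infty$ with the filter fixed. When the SDF is bounded above and below, the two estimators already agree for a series three times as long as the filter.

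**Theorem 2** *Suppose Assumptions 1 and 2 hold with $d=0$. Along any sequence of widths, words containing a 1 and sample sizes such that $m_\omega\to0$ and $B\ge2L_j$,*

$$(\tilde\nu_\omega^2-\hat\nu_\omega^2)/(\mathrm{var}\,\hat\nu_\omega^2)^{1/2}\to0\quad\text{in probability}.$$

## 4.1. Efficient Robust Estimation of Wavelet Variance

The word $\alpha_i$ has a single 1, so the wavelet variance itself does not benefit from Corollary 1. However, it is the sum of the variances $\nu^2_{\alpha_i\beta}$ over the $2^k$ words $\beta$ of length $k$. This suggests the estimator

$$\tilde\nu^2_{i,k}=\sum_{|\beta|=k}\tilde\nu^2_{\alpha_i\beta}.$$

Let $\mathcal R_{i,k}$ be its excess variance relative to $\hat\nu^2_{\alpha_i}$, computed as $N\to\infty$ with $i$, $k$ and $L$ fixed. Theorem 1 does not determine this quantity, because the errors in different bands are correlated.

**Theorem 3** *Suppose Assumption 1 holds.*

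*(i) If the level $i$ wavelet coefficients have positive variance and a square integrable SDF, then $\mathcal R_{i,k}\to0$ as $k\to\infty$ with $i$ and $L$ fixed.*

*(ii) Under Assumption 2, for all $i\ge1$, $k\ge0$ and $L\ge2d$,*

$$c\exp(-Ck/\sqrt L)\le\mathcal R_{i,k}\le C\exp(-ck/\sqrt L).$$

Part (ii) shows that the gain comes from leakage and not from subdivision alone. If the filters are sharpened so that $k/\sqrt L$ stays bounded, the loss persists however many bands are used.

Part (i) also holds for the wavelet-wavelet variance of a Gaussian random field observed on an $N\times N$ array, provided the coefficients are stationary with mean zero, positive variance and a square integrable SDF. It suffices to subdivide along one axis; see Appendix A.5.

## 4.2. Contamination in Patches

Take $\varphi=\mathrm{sign}$, and fix $i$ and $k$. Suppose the data are altered arbitrarily on $o(N)$ intervals that together contain at most $\epsilon N$ observations, where $\epsilon<\frac12$.

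In each band, at most a fraction $\epsilon+o(1)$ of the coefficients is affected. Each sample median therefore lies between the empirical quantiles of orders $\frac12\pm\{\epsilon+o(1)\}$ of the clean squared coefficients. These coefficients are ergodic, so summing over the bands gives

$$\left\{\frac{\Phi^{-1}(\frac34-\frac\epsilon2)}{\Phi^{-1}(\frac34)}\right\}^2-o_P(1)\le\frac{\tilde\nu^2_{i,k}}{\nu^2_{\alpha_i}}\le\left\{\frac{\Phi^{-1}(\frac34+\frac\epsilon2)}{\Phi^{-1}(\frac34)}\right\}^2+o_P(1).$$

These are the bounds for the ordinary median-type estimator, and they do not depend on $k$. Isolated outliers are a different matter, since each one now affects about $2^k$ times as many coefficients.

## 5. Efficiency Study

We consider the median, the Haar filter, white noise and the word $1^j$, whose band contains $f=\frac13$. The autocorrelations $\rho_j$ obey the Thue–Morse recursion

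$$\rho_{j+1}(2t)=\rho_j(t),\qquad\rho_{j+1}(2t+1)=-\tfrac12\{\rho_j(t)+\rho_j(t+1)\},$$

where $\rho_0$ is the unit impulse. Put $x=\rho_j(t)$ and $y=\rho_j(t+1)$, and sum over $t$. One step multiplies the vectors $\sum(x^2,\,xy)^{\mathsf T}$ and $\sum(x^4+y^4,\,x^3y+xy^3,\,x^2y^2)^{\mathsf T}$ by, respectively,

$$\frac12\begin{pmatrix}3&1\\-2&-2\end{pmatrix}\quad\text{and}\quad\frac18\begin{pmatrix}9&4&6\\-5&-8&-6\\2&4&4\end{pmatrix}.$$

The first recursion underlies the correlation dimension computed by Zaks et al. (1997). The leading eigenvalues are about $1.281$ and $1.048$, so the excess variance decays by a factor of about $0.818$ per level.

Write $u_j=\sum\rho_j^2$ and $v_j=\sum\rho_j^4$. Separating the zero lag in (3.2) gives

$$\{A-1+a_2(v_j-1)\}/u_j\le\mathcal R_{1^j}\le(A-1)v_j/u_j.$$

Table 5.1 lists the resulting bounds.

*Table 5.1: Bounds for the ARE of the median-type estimator in the band $1^j$*

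| $j$ | 2 | 4 | 8 | 12 | 16 |
|---|---|---|---|---|---|
| $u_j$ | 1.75 | 2.94 | 8.00 | 21.55 | 58.00 |
| $v_j$ | 1.14 | 1.26 | 1.53 | 1.85 | 2.23 |
| lower bound | 0.47 | 0.57 | 0.75 | 0.87 | 0.93 |
| upper bound | 0.50 | 0.62 | 0.80 | 0.91 | 0.97 |

## 6. Discussion

Leakage biases a packet estimator of the SDF, and long filters remove this bias (Atto and Pastor, 2008). The two effects occur at different rates. By (A.5) below, if $S$ is Lipschitz, then $2^j\nu_\omega^2=S(f)+O(L^{-1/2}+2^{-j})$ uniformly over $\omega$ and $f\in I_\omega$. Suppose also that $S$ is positive, $L\to\infty$ and $j/\sqrt L\to\infty$. The bias then vanishes in every band, while the ARE of the median tends to one in most bands.

We have not optimized the exponents in Theorem 1, and the example suggests that $1/300$ is far too small. We have also not studied how to choose $k$ for a given $N$, nor compared $\tilde\nu^2_{i,k}$ with estimators based on block averages. Finally, the bias correction and the efficiency results rely on Gaussianity.

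## Appendix: Proofs

### A.1. Proof of Proposition 1

Fix $\omega$, and put $Z_t=W_{\omega,t}/\nu_\omega$. For an even function $F$, the Hermite expansion gives

$$\mathrm{var}\Big\{B^{-1/2}\sum_tF(Z_t)\Big\}\le\mathrm{var}\{F(Z)\}\sum_t\rho_\omega(t)^2. \tag{A.1}$$

The variable $\varphi(\log Z^2-x)$ is continuous in $x$ in mean square. Hence, for fixed $u$,

$$B^{-1/2}\sum_t\varphi(\log Z_t^2-\mu-uB^{-1/2})=|\lambda'(\mu)|\Big\{B^{-1/2}\sum_t\chi(Z_t)-u\Big\}+o_P(1).$$

The left side is monotone in $u$, and the sum on the right is tight. Applying this on a fine finite grid of values of $u$ locates the sign change:

$$B^{1/2}(T_\omega-\mu-\log\nu_\omega^2)=B^{-1/2}\sum_t\chi(Z_t)+o_P(1).$$

By (A.1), we may truncate the Hermite expansion of $\chi$. When $\sum\rho_\omega^2<\infty$, the normalized sum of each Hermite polynomial of degree at least two is asymptotically normal (Breuer and Major, 1983). A vector of multiple Wiener integrals of fixed orders with converging covariances is asymptotically normal if each coordinate is (Peccati and Tudor, 2005). Here the covariances converge because each cross-spectrum has modulus $(P_\omega P_{\omega'})^{1/2}$, which is square integrable. The delta method completes the proof. ∎

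### A.2. Proof of Theorem 1

The function $\eta$ is increasing and convex, with $\eta(0)=0$ and $\eta(1)=\frac12$. Hence

$$\eta(x)\le x/2,\qquad\eta'(x)\le1/\{2(1-x)\}.$$

The densities in (2.1) have monotone likelihood ratio in $L$, so $\eta(x)$ is nonincreasing in $L$. Comparison with the widths $2$ and $2d$ gives $\eta(\frac23)\le\frac14$ and $\eta(x)\le Cx^{2d}$. Wallis' inequality $c_L^2\ge2/(\pi L)$ gives

$$\eta'\le\sqrt L,\qquad\int_0^1\eta=\int_0^1(1-x)\eta'(x)\,dx\le\int_0^1\cos(\pi x/2)\eta'(x)\,dx=\frac1{\pi Lc_L}\le\frac1{\sqrt L}.$$

For $F\ge0$ on the circle with Lebesgue measure, or on a finite cyclic group with counting measure, define

$$\|F\|_*^4=\iiint F(f_1)F(f_2)F(f_3)F(f_1+f_2-f_3)\,df_1\,df_2\,df_3.$$

Thus $\|F\|_*$ is the $L^4$ norm of the Fourier transform of $F$. We use three standard facts.

(a) The norm is monotone. On the circle, if $|G|\le F$, the absolute fourth powers of the Fourier coefficients of $G$ sum to at most $\|F\|_*^4$.

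(b) If the four factors are different functions, possibly translated, the integral is at most the product of their norms. This is Hölder's inequality for the transforms.

(c) By the Cauchy–Schwarz inequality, $\|(FG)^{1/2}\|_*^2\le\|F\|_*\|G\|_*$.

Set $\gamma=1/25$ and $\sigma=2-\gamma$. Call a probability vector on $\mathbb Z_2$ *lopsided* if its smaller entry is at most $\frac14$. We need four lemmas.

**Lemma 1** *Let $w$ be a lopsided vector on $\mathbb Z_2$, or a vector on $\mathbb Z_4$ of the form $w(n+2b)=u_nv_n(b)$, where $u$ is any probability vector on $\mathbb Z_2$ and $v_0$, $v_1$ are lopsided. Then $\|w^{\sigma/4}F\|_*^4\le\sum F^4$ for all $F\ge0$.*

**Proof of Lemma 1.** Let $\Theta(u)=(u^{-\sigma}-1)\{(1-u)^{-\sigma}-1\}$. If $\theta^2\le\Theta(u)$, then for all $T_0,T_1\ge0$,

$$u^\sigma T_0^2+2\theta\{u(1-u)\}^{\sigma/2}T_0T_1+(1-u)^\sigma T_1^2\le T_0^2+T_1^2. \tag{A.2}$$

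This also holds when $u$ is $0$ or $1$. For $u\le\frac12$, convexity gives $(1-u^\sigma)/(1-u)\le\{1-(1-u)^\sigma\}/u$, which says that $(\log\Theta)'(u)\le0$. So $\Theta$ decreases on $(0,\frac12]$. Numerically,

$$\Theta(\tfrac14)>10,\qquad\Theta(\tfrac12)^{1/2}=2^\sigma-1>2.89.$$

On $\mathbb Z_2$ we have $\|(a,b)\|_*^4=a^4+6a^2b^2+b^4$. The first case is therefore (A.2) with $\theta=3$ and $T_n=F(n)^2$.

On $\mathbb Z_4$, let $x_n$ and $y_n$ be the sum and difference of the two numbers $v_n(b)^{\sigma/4}F(n+2b)$, $b=0,1$. Let $T_n^2=F(n)^4+F(n+2)^4$. The first case gives $x_n^4+y_n^4\le2T_n^2$. Hölder's inequality gives $x_n^4\le\zeta T_n^2$, where

$$\zeta=\{(\tfrac14)^{\sigma/3}+(\tfrac34)^{\sigma/3}\}^3<1.88.$$

Computing the four Fourier coefficients yields

$$\|w^{\sigma/4}F\|_*^4=\sum_{n=0}^1u_n^\sigma\frac{x_n^4+y_n^4}2+(u_0u_1)^{\sigma/2}(3x_0^2x_1^2+y_0^2y_1^2).$$

The last bracket is at most $\prod_n(3x_n^4+y_n^4)^{1/2}\le2(\zeta+1)T_0T_1$. Since $\zeta+1<2.88$, (A.2) applies for every $u$. ∎

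**Lemma 2** *For every $L$ and all words $\omega$, $\omega'$ of length $j$,*

$$\|(\mathcal U_\omega\mathcal U_{\omega'})^{1/2}\|_*^4\le2\cdot4^{-j}\int(\mathcal U_\omega\mathcal U_{\omega'})^{1+\gamma/2}.$$

**Proof of Lemma 2.** For real $y$, define $w_{\omega,y}(b)=\mathcal U_\omega\{(y+b)/2^j\}$ on $\mathbb Z_{2^j}$. If $\omega=\alpha\beta$ with $|\beta|=r$, then

$$w_{\omega,y}(n+2^rb)=w_{\beta,y}(n)\,w_{\alpha,(y+n)/2^r}(b),\qquad0\le n<2^r. \tag{A.3}$$

In particular, $w_{\omega,y}$ is a probability vector. We first show by induction on $j$ that

$$\|w_{\omega,y}^{\sigma/4}F\|_*^4\le2\sum F^4\quad\text{for all }y\text{ and all }F\ge0. \tag{A.4}$$

The case $j=0$ is trivial. For $j=1$, the left side is at most $(1+3\cdot2^{-\sigma})\sum F^4$, which suffices.

Let $j\ge2$, and let $\langle y\rangle$ be the distance from $y$ to the integers. For a word of length one, the smaller entry of the vector at $y$ is $\eta(2\langle y\rangle)$. That vector is therefore lopsided if $\langle y\rangle\le\frac13$, and in this case we take $r=1$. Otherwise $\langle y/2\rangle$ and $\langle(y+1)/2\rangle$ are both less than $\frac13$, and we take $r=2$. In either case $w_{\beta,y}$ satisfies the hypothesis of Lemma 1.

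For $G\ge0$ on $\mathbb Z_{2^j}$, let $G_n(b)=G(n+2^rb)$. Group the terms of $\|G\|_*^4$ by their residues modulo $2^r$ and apply (b) to each group, treating the carry as a translation. This shows that $\|G\|_*$ is at most the norm on $\mathbb Z_{2^r}$ of the function $n\mapsto\|G_n\|_*$.

Take $G=w_{\omega,y}^{\sigma/4}F$. By (A.3) and the induction hypothesis,

$$\|G_n\|_*\le w_{\beta,y}(n)^{\sigma/4}\Big\{2\sum_bF(n+2^rb)^4\Big\}^{1/4}.$$

Lemma 1 now gives (A.4).

Next let $G\ge0$ be defined on the circle, and put $G^y(b)=G\{(y+b)/2^j\}$. Substitute $f_n=(y_n+b_n)/2^j$ in the definition of $\|G\|_*^4$. Fact (b), followed by Hölder's inequality in $(y_1,y_2,y_3)$, gives $\|G\|_*^4\le8^{-j}\int_0^1\|G^y\|_*^4\,dy$. Combining this with (A.4), we obtain the weighted Hausdorff–Young inequality

$$\|\mathcal U_\omega^{\sigma/4}F\|_*^4\le2\cdot4^{-j}\int F^4.$$

Finally, take $F=(\mathcal U_\omega\mathcal U_{\omega'})^{1/2-\sigma/8}$ and apply (c) to $\mathcal U_\omega^{\sigma/4}F$ and $\mathcal U_{\omega'}^{\sigma/4}F$. ∎

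We now relate the peak gain to the in-band energy. Let $\psi_0(x)=x/2$ and $\psi_1(x)=1-x/2$. For a word $b$ of length $j$ and $x\in[0,1]$, define the *path* $x_j=x$, $x_l=\psi_{b_l}(x_{l+1})$. As $x$ varies, $f=x_0/2$ runs through $I_b$, and $2^lf\equiv\pm x_l/2$ modulo one. Hence

$$\mathcal U_\omega(f)=\prod_{l:\,\omega_l=b_l}\{1-\eta(x_{l+1})\}\prod_{l:\,\omega_l\ne b_l}\eta(x_{l+1}).$$

Put $\Lambda_b(x)=\sum_{l=1}^j\eta(x_l)$ and $\Lambda_b=\int_0^1\Lambda_b(x)\,dx$.

**Lemma 3** *For every $L$ and every word $\omega$ of length $j$,*

*(i) $\exp(-2\Lambda_\omega)\le m_\omega\le\max_f\mathcal U_\omega(f)\le\exp\{(3-\Lambda_\omega)/6\}$.*

*Moreover, if $b$ is a uniformly random word of length $j$, then*

*(ii) $\mathrm E\,\Lambda_b\le j/\sqrt L$, and*

*(iii) $\mathrm E\exp\{-u\Lambda_b(x)\}\le2\exp(-c_uj/\sqrt L)$ for all $x$ and all $u>0$, where $c_u=(1-e^{-u/4})/16$.*

**Proof of Lemma 3.** We first claim that, if the same maps are applied to two starting points, the differences $|\eta(x_l)-\eta(x_l')|$ sum to at most 3. After $n$ maps the points are within $2^{-n}$ of each other.

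The starting points contribute at most $\frac12$, and so does the first use of $\psi_1$. If the $n$th map is $\psi_0$, both points lie in $[0,\frac12]$, where $\eta'\le1$, so the contribution is at most $2^{-n}$. Suppose the $n$th map is $\psi_1$ and its previous use was at step $n'$. Both points then satisfy $1-x\ge2^{n'-n-1}$, where $\eta'\le2^{n-n'}$, so the contribution is at most $2^{-n'}$. Summing the two geometric series proves the claim.

For (i), note that $m_\omega$ is the mean of $\mathcal U_\omega$ over $I_\omega$. The first inequality follows from Jensen's inequality and the bound $1-\eta\ge e^{-2\eta}$. The second is immediate.

For the third, let $f\in I_b$ correspond to $x$, and let $b$ differ from $\omega$ in $q$ places. The product formula gives $\mathcal U_\omega(f)\le\exp\{-\Lambda_b(x)\}$ and $\mathcal U_\omega(f)\le2^{-q}$. The paths for $b$ and $\omega$ split into at most $q+1$ stretches on which the same maps act. By the claim,

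$$\Lambda_\omega\le\Lambda_b(x)+3(q+1)\le3+(1+3/\log2)\log\{1/\mathcal U_\omega(f)\}.$$

Since $1+3/\log2<6$, this proves (i).

For (ii), if $x$ is also uniform, then each $x_l$ is uniform. So $\mathrm E\,\Lambda_b=j\int_0^1\eta$.

For (iii), let $n$ be the least integer with $2^n\ge2\sqrt L$. If $b_l=1$ is followed by $n$ zeros, then $x_l\ge1-2^{-n-1}$, and so $\eta(x_l)\ge\frac14$. The positions $1,\dots,j-1$ contain at least $j/(2n+1)-1$ disjoint blocks of length $2n+1$.

Occurrences of the pattern cannot overlap. Each block therefore contains it, independently of the others, with probability $(n+1)2^{-n-1}\le\frac12$. The expected number of such blocks is at least $j2^{-n-2}-\frac12\ge j/(16\sqrt L)-\frac12$. The bound follows from the binomial generating function. ∎

The same paths give the bias bound used in Section 6. To draw $f$ from the density $2^{j+1}\mathcal U_\omega$ on $[0,\frac12]$, take $x$ uniform and use the wrong map at step $l$ with probability $\eta(x_{l+1})$. The wrong map displaces the point by $1-x_{l+1}$, and each later map halves any displacement. Since $(1-x)\eta(x)\le\int_0^1\eta$, we obtain

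$$\mathrm E\,\mathrm{dist}(f,I_\omega)\le L^{-1/2}. \tag{A.5}$$

Next consider a word $\alpha_i\beta$. Its path has $x_i\le1$ and $x_{i-1-n}\le2^{-n}$. Since $\eta(x)\le x/2$,

$$\Lambda_\beta(x)\le\Lambda_{\alpha_i\beta}(x)\le\Lambda_\beta(x)+\tfrac32. \tag{A.6}$$

Write $o_i=0^i$ and $S_i=S(2^{-i-1})$, and note that $I_{\alpha_i}=[2^{-i-1},2^{-i}]$.

**Lemma 4** *Under Assumption 2, for $0<|f|\le\frac12$,*

$$cS_i1_{\{|f|\in I_{\alpha_i}\}}\le P_{\alpha_i}(f)\le CS_i\{\mathcal U_{\alpha_i}(f)+\mathcal U_{o_i}(f)\}\le CS_i.$$

**Proof of Lemma 4.** On $I_{\alpha_i}$ we have $S\ge S_i/(4^dK)$. Also $\mathcal U_{\alpha_i}\ge e^{-3}$ there, by (A.6) with $\beta$ empty. This gives the lower bound.

For $f\ge2^{-i-1}$ we have $S(f)\le KS_i$. For smaller $f>0$, put $x=2^{i+1}f$. Then $S(f)\le KS_ix^{-2d}$, while $\mathcal U_{\alpha_i}(f)=\eta(x)\{\mathcal U_{\alpha_i}(f)+\mathcal U_{o_i}(f)\}$ and $\eta(x)\le Cx^{2d}$. ∎

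**Proof of Theorem 1.** Write $\omega=\alpha_i\beta$ and $j=|\omega|$, so that $P_\omega(f)=P_{\alpha_i}(f)\,\mathcal U_\beta(2^if)$. For any word $\alpha$ of length $i$ and any even $F\ge0$ of period one,

$$\int\mathcal U_\alpha(f)F(2^if)\,df=\int_{|f|\in I_{\alpha_i}}F(2^if)\,df=2^{-i}\int F. \tag{A.7}$$

Lemma 4 therefore gives

$$cS_i2^{-j}\le\nu_\omega^2\le CS_i2^{-j},\qquad cS_i^22^{-i}\int\mathcal U_\beta^2\le\int P_\omega^2\le CS_i^22^{-j}. \tag{A.8}$$

By Lemma 4, (a), the triangle inequality, Lemma 2 and (A.7),

$$\|P_\omega\|_*^4\le CS_i^44^{-j}\int(\mathcal U_{\alpha_i\beta}^{2+\gamma}+\mathcal U_{o_i\beta}^{2+\gamma})\le CS_i^44^{-j}2^{-i}(\max\mathcal U_\beta)^\gamma\int\mathcal U_\beta^2.$$

Now $\kappa_\omega=\|P_\omega\|_*^4/(\nu_\omega^4\int P_\omega^2)$. Using (A.8), Lemma 3(i) and (A.6), we obtain

$$\kappa_\omega\le C(\max\mathcal U_\beta)^\gamma\le C\exp(-\Lambda_\omega/150)\le Cm_\omega^{1/300}. \tag{A.9}$$

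With (3.2), this is the upper bound.

For the lower bound, let $Q=P_\omega/\nu_\omega^2$. Since $S\ge cS_i$ on $I_\omega$, (A.8) shows that $Q$ has mass at least $cm_\omega$ on $I_\omega$. Its $p$-fold convolution $Q^{*p}$ thus has mass at least $(cm_\omega)^p$ on a set of measure at most $p2^{-j-1}$. By Parseval's identity and the Cauchy–Schwarz inequality,

$$\sum_t\rho_\omega(t)^{2p}=\int(Q^{*p})^2\ge c\,2^jm_\omega^{2p}. \tag{A.10}$$

By (A.8), $\sum_t\rho_\omega(t)^2\le C2^j$. Keeping only the term $n=p$ in (3.2) completes the proof. ∎

### A.3. Proof of Corollary 1

Theorem 1, Lemma 3(i) and (A.9) give

$$c\exp(-4p\Lambda_\omega)\le\mathcal R_\omega\le C\exp(-\Lambda_\omega/150).$$

Let $\omega$ have $s$ ones. Along its path, $x_l\ge\frac12$ whenever $\omega_l=1$, and each zero halves the point. Hence $(s-1)\eta(\frac12)\le\Lambda_\omega\le s+1$, which proves (i).

For (ii), the lower bound follows from Jensen's inequality and Lemma 3(ii). The upper bound follows from Lemma 3(iii) and the inequality $e^{-u\Lambda_b}\le\int_0^1e^{-u\Lambda_b(x)}dx$. Omitting the word $0^j$ increases the average of a nonnegative quantity by at most a factor of two. The final assertion holds because $0\le\mathcal R_\omega\le A-1$. ∎

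### A.4. Proof of Theorem 2

Let $D=\hat\nu_\omega^2/\nu_\omega^2-1$ and $v^2=\mathrm{var}\,D$. With $Q$ as above and $F_B\ge0$ the Fejér kernel,

$$v^2=\frac2B\sum_{|t|<B}\Big(1-\frac{|t|}B\Big)\rho_\omega(t)^2=\frac2B\iint Q(f)Q(f')F_B(f-f')\,df\,df'.$$

Since $d=0$, $Q$ lies between constant multiples of $2^j\mathcal U_\omega$. The Fourier coefficients of the latter vanish for $|t|\ge L_j$, and $L_j\le B/2$. It follows that $v^2\ge cB^{-1}\sum_t\rho_\omega(t)^2$. Also, since $B\ge2^j$, Lemma 3(i) gives $v^2\le C\max\mathcal U_\omega\le Cm_\omega^{1/12}\to0$.

By (3.1), the Hermite expansion takes the form

$$B^{-1}\sum_t\varphi(\log Z_t^2-x)=\lambda(x)-\lambda'(x)D+r(x).$$

The remainder has mean zero and variance at most $CB^{-1}\sum_t\rho_\omega(t)^4\le C\kappa_\omega v^2$. By (A.9), $\kappa_\omega\to0$.

At $x=\mu+uv$ with $u$ fixed, the right side is therefore $\lambda'(\mu)(uv-D)+o_P(v)$. Monotonicity in $u$, used as in Appendix A.1, gives $T_\omega-\mu-\log\nu_\omega^2=D+o_P(v)$. Hence $\tilde\nu_\omega^2/\nu_\omega^2=1+D+o_P(v)$. ∎

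### A.5. Proof of Theorem 3

Write $\alpha=\alpha_i$ and $J=i+k$. Let $s_{\beta\beta'}(t)$ be the cross-covariances of the bands $\alpha\beta$ and $\alpha\beta'$. They are the Fourier coefficients of a function with modulus $(\mathcal U_{\alpha\beta}\mathcal U_{\alpha\beta'})^{1/2}S$.

Since $\sum_\beta\mathcal U_{\alpha\beta}=\mathcal U_\alpha$, the terms $n=1$ in Proposition 1 add up to $2\int P_\alpha^2$. This is the asymptotic variance of the conventional estimator. The remaining terms are nonnegative, and

$$\mathcal R_{i,k}\le\frac{(A-1)\Delta}{\int P_\alpha^2},\qquad\Delta=\sum_{\beta,\beta'}\sum_t\frac{s_{\beta\beta'}(t)^4}{\nu^2_{\alpha\beta}\nu^2_{\alpha\beta'}}.$$

Let $\theta_k=\int(\max_{|\beta|=k}\mathcal U_\beta)^\gamma$. On $I_b$ the maximum is at most $\exp\{-\Lambda_b(x)\}$, so Lemma 3(iii) gives $\theta_k\le2\exp(-c_\gamma k/\sqrt L)$. For any word $\xi$ of length $i$, Lemma 2 and (A.7) give

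$$\sum_{\beta,\beta'}\|(\mathcal U_{\xi\beta}\mathcal U_{\xi\beta'})^{1/2}\|_*^4\le2\cdot4^{-J}\int\Big(\sum_\beta\mathcal U_{\xi\beta}^{1+\gamma/2}\Big)^2\le2\cdot4^{-J}2^{-i}\theta_k. \tag{A.11}$$

*Part (i).* For $M>0$, split $S$ into $\min(S,M)$ and $(S-M)_+$, and write $s=s'+s''$ accordingly. Then $s^4\le8s'^4+8s''^4$, and both $|s'|$ and $|s''|$ are at most $\nu_{\alpha\beta}\nu_{\alpha\beta'}$. By Parseval's identity, the terms in $s''$ contribute at most $8\int\mathcal U_\alpha^2(S-M)_+^2$ to $\Delta$.

Call $\beta$ *weak* if $\nu_{\alpha\beta}^2<\delta M2^{-J}$. Apart from the factor 8, the terms in $s'$ with a weak index contribute at most

$$2\sum_{\beta\text{ weak}}\int\mathcal U_{\alpha\beta}\,\mathcal U_\alpha\min(S,M)^2\le2M\sum_{\beta\text{ weak}}\nu^2_{\alpha\beta}\le2\delta M^22^{-i}.$$

By (a) and (A.11), the other terms in $s'$ contribute at most $2\delta^{-2}M^22^{-i}\theta_k$. Choosing $\delta=\theta_k^{1/3}$ yields

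$$\Delta\le8\int\mathcal U_\alpha^2(S-M)_+^2+32M^22^{-i}\theta_k^{1/3}.$$

Let $k\to\infty$ and then $M\to\infty$. Since $\mathcal U_\alpha S$ is square integrable, $\Delta\to0$ by dominated convergence.

For a random field, absorb the squared gain along the second axis into $S$ and integrate over the two-dimensional torus. Fact (a) holds there, and a function of the first frequency alone has the same norm $\|\cdot\|_*$ as on the circle. The proof of Proposition 1 also applies to fields, so the argument is unchanged.

*Part (ii).* By Lemma 4, each cross-spectrum has modulus at most

$$CS_i\{(\mathcal U_{\alpha\beta}\mathcal U_{\alpha\beta'})^{1/2}+(\mathcal U_{o_i\beta}\mathcal U_{o_i\beta'})^{1/2}\}.$$

Hence (A.8) and (A.11) give $\Delta\le CS_i^22^{-i}\theta_k$. By (A.8), $\int P_\alpha^2$ lies between constant multiples of $S_i^22^{-i}$. This proves the upper bound.

For the lower bound, keep only the terms with $\beta=\beta'$ and $n=p$ in Proposition 1. By (A.8), (A.10), Lemma 3(i) and (A.6),

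$$\mathcal R_{i,k}\ge c\,2^{-k}\sum_\beta m_{\alpha\beta}^{2p}\ge c\,2^{-k}\sum_\beta\exp(-4p\Lambda_\beta).$$

By Jensen's inequality and Lemma 3(ii), this is at least $c\exp(-4pk/\sqrt L)$. ∎
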